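# Apple Tasting with Noisy Labels: Logarithmic Regret and a Continuum of Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In apple tasting, an online classifier sees the label of a sample only when it predicts 1. With noise-free labels, the minimax regret of every hypothesis class is known to be $\Theta(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$. We determine what becomes of this trichotomy when samples arrive adversarially and each label is flipped with probability at most $(1-\gamma)/2$. The regret is logarithmic exactly when a one-sided eluder dimension $\kappa$ of the class is finite. The coefficient of $\ln T$ then lies between $\kappa/\lambda$ and $2\kappa/\lambda$, where $\lambda=\ln\frac{1+\gamma}{1-\gamma}$. Every finite class attains the first value, and some infinite classes attain the second. Our policy extends to arbitrary classes the monotone confidence bounds that Chattopadhyay et al. use for hierarchical inference. All other learnable classes have regret between $\sqrt T$ and $\sqrt{T\log T}$, and here the trichotomy breaks down. For every slowly growing $g=O(\log T)$, some class of Littlestone dimension at most four has regret $\Theta(\sqrt{Tg(T)})$ at every fixed positive noise level.

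**Index Terms:** Apple Tasting, Online Learning, Massart Noise, Eluder Dimension, Minimax Regret

## I. Introduction

Many decisions reveal their outcome only when they go one way. A lender learns whether an applicant repays only by granting the loan. A device learns whether its local model was wrong only by consulting a larger one. Helmbold, Littlestone and Long [2] called this feedback model *apple tasting*.

For noise-free labels, Raman, Subedi, Raman and Tewari [3] proved that every hypothesis class has minimax regret $\Theta(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$. For adversarial labels, they proved an $O(\sqrt{dT\log T})$ bound, where $d$ is the Littlestone dimension. Randomly corrupted labels lie between these cases. To our knowledge, no better upper bound is known for general classes under such noise.

Chattopadhyay, Sutar, Champati and Moharir [1] showed that one noisy problem is much easier. In hierarchical inference, the accuracy of a local model increases with its confidence score, which takes finitely many values. Their policy gives up feedback only when a one-sided confidence bound justifies doing so, and it carries each bound over to all higher scores. Its regret is $O(\log T)$ under adversarial arrivals. This leads to our question: *Which hypothesis classes admit logarithmic regret under label noise, and does the trichotomy survive?*

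### A. Our Contributions

*Algorithmic contribution.* We replace the order on confidence scores in [1] by the implications among points that a hypothesis class induces. The resulting policy, AT-Cert, gives up feedback only when every hypothesis that predicts 1 has been refuted. A screening step keeps the evidence for these refutations short. This turns a product of two dimensions into a sum in the leading term of the regret.

*Analytical contributions.* Let $\kappa$ be the one-sided eluder dimension (Definition 1).

- Regret is $\Theta(\log T)$ if $\kappa<\infty$, and $\Omega(\sqrt T)$ otherwise.
- The coefficient of $\ln T$ is exactly $\kappa/\lambda$ for every finite class. For all classes it is within a factor two of this value, and the factor two is attained.
- Noise splits the rate $\sqrt T$ into a continuum, which includes $\sqrt{T(\log T)^a}$ for every $a\in[0,1]$. No finite list of rates can therefore replace the trichotomy.

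| Class | Noise-free [3] | Noisy, bounds implied by [3] | Noisy, this paper |
|---|---|---|---|
| $\kappa<\infty$ | $\Theta(1)$ | $\Omega(1)$ and $O(\sqrt{T\log T})$ | $\Theta(\log T)$, coefficient in $[\kappa/\lambda,2\kappa/\lambda]$ |
| $\kappa=\infty$, $d<\infty$ | $\Theta(\sqrt T)$ | $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ | both ends and a continuum between them occur |
| $d=\infty$ | $\Theta(T)$ | $\Theta(T)$ | $\Theta(T)$ |

### B. Related Work

Chase and Mehalel [4] study deterministic apple tasting. Devale, Phillips and Ramaswami [5] classify the rates when the learner chooses the order of the samples. Like [3], both treat noise-free or adversarial labels. Gangrade et al. [6] study a related model in which only abstention reveals the label.

Our noise model is the bounded-noise model of Ben-David, Pál and Shalev-Shwartz [7], who analyze it under full feedback. We use their expert construction, and our screening step is a version of their exponential-weights method.

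The eluder dimension is due to Russo and Van Roy [8], and its combinatorial form is studied in [9], [10]. Foster et al. [9] relate eluder dimensions to logarithmic regret with adversarial contexts. Sekhari et al. [11] bound the number of queries in selective sampling by the product of an eluder dimension and an online regression regret. These upper bounds require a model class for the reward or label probabilities. We assume only that the Bayes classifier lies in the given class.

Our logarithmic lower bounds use the change of measure of Lai and Robbins [12], in the form given in [13].

## II. Setting

### A. Prediction Task

Let $X$ be a countable set, and let $H\subseteq\{0,1\}^X$ contain at least two hypotheses. We call $x$ a *positive of* $h$ if $h(x)=1$, and write $\operatorname{supp}(h)$ for the set of these points. The Littlestone dimension $d$ is the largest depth of a complete binary tree of points in which every root-to-leaf labeling is realized by $H$.

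**Definition 1.** The *one-sided eluder dimension* $\kappa$ is the supremum of all $k$ for which there are $x_1,\dots,x_k\in X$ and $h_0,h_1,\dots,h_k\in H$ such that, for every $i\in[k]$,
$$h_0(x_i)=0,\qquad h_i(x_i)=1,\qquad h_i(x_j)=0\ \text{ for all } j<i .$$

This is the apple Littlestone dimension at width one in [3]. The all-zero path of a shattered tree is such a sequence, so $1\le d\le\kappa$.

### B. Noise and Feedback Model

Fix $\gamma\in(0,1)$ and put
$$\rho=\frac{1+\gamma}{1-\gamma},\qquad \lambda=\ln\rho\ge2\gamma .$$
An adversary first fixes a target $h^*\in H$. In round $t=1,\dots,T$, it chooses a sample $x_t$ and a hidden margin $\gamma_t\in[\gamma,1]$. The learner sees $x_t$ and either *tastes* ($a_t=1$) or *passes* ($a_t=0$).

Conditionally on everything so far, the label $y_t\in\{0,1\}$ equals $h^*(x_t)$ with probability $(1+\gamma_t)/2$. The learner sees $y_t$ only if it tastes. It knows $H$, $\gamma$ and $T$.

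A round is *positive* if $h^*(x_t)=1$ and *negative* otherwise. We write $\xi_t=2y_t-1$.

### C. Arrival Processes

Under *adaptive arrivals*, $(x_t,\gamma_t)$ may depend on the whole past. Under *oblivious arrivals*, the sequence is fixed before play. All our upper bounds hold for adaptive arrivals. All our lower bounds use $\gamma_t=\gamma$, that is, independent flips at a constant rate.

### D. Performance Metric

The regret of a policy is
$$\mathbb E\sum_{t=1}^T\big(\mathbb 1\{a_t\ne y_t\}-\mathbb 1\{h^*(x_t)\ne y_t\}\big)=\mathbb E\sum_{t=1}^T\gamma_t\,\mathbb 1\{a_t\ne h^*(x_t)\}.$$
The minimax regret $R_T(H)$ is the infimum over randomized policies of the supremum over targets and adaptive arrivals.

**Remark 1.** Hierarchical inference with known offloading cost $1/2$ and gaps of at least $\gamma/2$ is a special case, with the regret halved. Tasting is offloading, and $y_t$ indicates a local error. The class consists of the thresholds on $K$ confidence values, and it has $\kappa=K$.

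## III. Our Policies: AT-Cert and AT-Watch

Both policies keep weights on a set of experts. An *expert* is a deterministic rule whose $i$-th output bit depends only on the first $i$ points it is given.

**Lemma 1** ([7]). *Suppose $d<\infty$. For every $n$ there is a set $\mathcal E_n$ of at most $(n+1)^d$ experts such that, for all $h\in H$ and all $x_1,\dots,x_n$, some expert outputs $h(x_1),\dots,h(x_n)$.*

Let $\mathcal E$ be the smaller of $H$ and $\mathcal E_T$, and let $N=|\mathcal E|$. An expert has weight $\rho^{-m}$ if its output has differed from the label on $m$ tasted rounds so far. Let $v_t$ be the fraction of the total weight that outputs 0 in round $t$.

### A. AT-Cert

Fix $\varepsilon\in(0,1/2]$ and set $\alpha=\varepsilon\gamma(1-\gamma)$. The policy keeps a *log* of the tasted rounds in which $v_t>\alpha$. Let $\mathcal L_t$ be the log at the start of round $t$. The evidence that $h'$ provides against $h$ is
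$$S_t(h,h')=-\sum_{s\in\mathcal L_t}h(x_s)\,(1-h'(x_s))\,\xi_s .$$
Define the certificate of a point and its threshold by
$$C_t(x)=\min_{h\in H:\,h(x)=1}\ \max_{h'\in H}S_t(h,h'),\qquad \tau(n)=\frac{\ln T+(d+2)\ln(n+1)}{\lambda},$$
where a minimum over the empty set is $+\infty$.

**Algorithm 1 (AT-Cert).** In round $t$:

1. If $v_t\le\alpha$, taste.
2. If $v_t>\alpha$ and $C_t(x_t)<\tau(|\mathcal L_t|)$, taste and add $t$ to the log.
3. Otherwise, pass.

After every taste, update the expert weights.

**Remark 2.** Suppose that $h(x)=0$ implies $h(x')=0$ for all $h\in H$. Then $C_t(x')\ge C_t(x)$, so a certificate for $x$ also certifies $x'$. For thresholds, this is the monotonicity that [1] enforces with a running maximum.

### B. AT-Watch

This policy is for classes with $\kappa=\infty$. Its *vote* is $\hat y_t=\mathbb 1\{v_t<1/2\}$, and it tastes whenever $\hat y_t=1$. Rounds with $\hat y_t=0$ are called *quiet*.

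The policy also keeps *watches*, which are one-sided sequential tests in the sense of Wald [14]. A watch is opened on a subset of $X$ with credit 1. If the sample of a quiet round lies in an open watch, the policy tastes it and adds $\xi_t$ to the credit of the oldest such watch only. A watch closes when its credit reaches 0. We use two rules for opening watches.

*Buffer rule, with parameters $p$ and $\ell$.* In each quiet round, toss a coin with heads probability $p$. On heads, taste, and append $\xi_t$ to the buffer of every $h$ that has $h(x_t)=1$ and no open watch. When the buffer of $h$ holds $\ell$ entries, empty it. If their sum was positive, open a watch on $\operatorname{supp}(h)$.

*Counting rule.* Let $K=\lceil\sqrt T\rceil$. A round is *fresh* if it is among the first $K$ occurrences of its sample. Let $c_h$ count the fresh rounds so far with $h(x_t)=1$. Open a watch on $\{x\}$ each time the number of occurrences of $x$ reaches $K,2K,\dots$. Open a watch on $\operatorname{supp}(h)$ each time $c_h$ reaches $8K,9K,\dots$.

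## IV. Analytical Results and Discussion

Section V outlines the proofs, and Appendix A gives them in full. Asymptotic statements take $T\to\infty$ with $H$ and $\gamma$ fixed.

**Theorem 1 (Logarithmic Upper Bound).** *Let $\kappa<\infty$ and $T\ge3$. For a universal constant $C$, the regret of AT-Cert is at most*
$$\frac{\kappa\ln T+\ln N}{(1-\varepsilon)\lambda}+\frac{C\kappa d}{\varepsilon\gamma}\,\ln\frac{\kappa\ln T}{\alpha},$$
*where $N\le\min\{|H|,(T+1)^d\}$. With probability at least $1-1/T$, the policy tastes in every positive round.*

The policy is deterministic. For fixed $\varepsilon$, the product $\kappa d$ multiplies only a term of order $\ln\ln T$.

**Theorem 2 (Logarithmic Lower Bounds).**

*(a) If $\kappa<\infty$, then $R_T(H)\ge(\kappa-o(1))\ln T/\lambda$, even for oblivious arrivals.*

*(b) For every $k\ge1$ there is a class with $\kappa=k$ and $R_T(H)\ge(2k-o(1))\ln T/\lambda$.*

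Taking $\varepsilon=(\ln T)^{-1/2}$ in Theorem 1 gives part (a) of the next result.

**Theorem 3 (Classification).**

*(a) If $\kappa<\infty$, then*
$$\kappa\le\liminf_{T\to\infty}\frac{\lambda R_T(H)}{\ln T}\le\limsup_{T\to\infty}\frac{\lambda R_T(H)}{\ln T}\le\kappa+d\le2\kappa .$$
*The limit equals $\kappa$ for every finite class, and $2\kappa$ for the classes of Theorem 2(b).*

*(b) If $\kappa=\infty$ and $d<\infty$, then $\frac\gamma2\lfloor\sqrt T\rfloor\le R_T(H)\le\frac3\gamma\sqrt{dT\ln(T+1)}$.*

*(c) If $d=\infty$, then $R_T(H)\ge\gamma T/2$.*

Parts (b) and (c) adapt arguments from [2], [3], [7]. Without noise, every class in part (b) has rate exactly $\sqrt T$. The next theorem shows that with noise the gap in part (b) cannot be closed.

**Theorem 4 (A Continuum of Rates).** *Let $g:\mathbb N\to[1,\infty)$ be non-decreasing, with $g(T)=O(\ln T)$ and $g(T^2)=O(g(T))$. There is a class $H_g$ with $d\le4$ such that, for every fixed $\gamma\in(0,1)$,*
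$$R_T(H_g)=\Theta\big(\sqrt{T\,g(T)}\big).$$
*If $g(T)/\ln\ln T\to\infty$, the lower bound also holds for oblivious arrivals.*

The class $H_g$ depends on neither $T$ nor $\gamma$, and its noise-free regret is $\Theta(\sqrt T)$ by [3]. When $g$ has order $\ln T$, an arbitrarily small constant rate of random flips thus costs as much, in order, as adversarial labels.

## V. Proof Outlines

### A. Proof of Theorem 1

Step 1 of the policy tastes a negative sample only when almost all the expert weight is wrong. Such rounds cost about $\ln N/\lambda$ in total.

The expected length of the log is polylogarithmic in $T$. Uniform convergence over $H$ on the log therefore costs only order $d\ln\ln T$. Each logged negative round has an unrefuted hypothesis that predicts 1 on it. That hypothesis predicts 1 on earlier logged negative rounds of total margin at most about $\ln T/\lambda$. A fractional coloring splits these rounds into eluder sequences, so they cost about $\kappa\ln T/\lambda$.

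### B. Proofs of Theorems 2 and 3

The adversary presents an eluder sequence in long blocks. In each block, the learner must drive its error probability down to about $1/T$.

For the factor two, an adaptive adversary searches almost $T$ positive points for one whose labels look negative, and then repeats that point. The learner now needs error probability about $1/T^2$ per point.

### C. Proof of Theorem 4

We build classes in which each point is a positive of $D$ hypotheses, while two points share at most six. A label of 1 then says little about where to taste next. The learner needs order $\ln D$ tastes among the target's positives before it can focus on them, which costs $\sqrt{T\ln D}$. The buffer rule matches this bound.

The class $H_g$ is a disjoint union of such classes, with $\ln D$ growing like $g$. Components much larger than the horizon are locally sparse, and the counting rule handles them with regret $O(\sqrt T)$.

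## VI. Conclusions

Under bounded label noise, apple tasting has logarithmic regret exactly when the one-sided eluder dimension is finite. This dimension determines the leading constant for finite classes. In general it determines the constant within a factor two, which is the best possible in terms of $\kappa$ alone. Outside this regime, the noise-free trichotomy gives way to a continuum of rates.

We do not give a formula for the exact constant of an arbitrary infinite class, or for the position of a given class between $\sqrt T$ and $\sqrt{T\log T}$. Our policies use $\gamma$ and $T$, and they are not computationally efficient in general.

## Appendix A

Let $\mathbb E_t$ denote expectation given everything determined before $y_t$ is drawn, including $a_t$. Direct calculation and Hoeffding's lemma give
$$\mathbb E_t\,\rho^{-\xi_t}\le1\quad\text{in positive rounds},\tag{1}$$
$$\mathbb E_t\,e^{\theta\xi_t}\le e^{-\theta\gamma_t+\theta^2/2}\quad\text{in negative rounds, for }\theta\ge0.\tag{2}$$
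Both also hold for the opposite type of round, with $\xi_t$ replaced by $-\xi_t$. We use repeatedly that a nonnegative supermartingale starting at 1 reaches level $c$ with probability at most $1/c$.

### A. Proof of Theorem 1

Let $w_t$ be the fraction of expert weight that disagrees with $h^*(x_t)$.

**Lemma 2.** *Under any tasting rule,*
$$\mathbb E\sum_t a_tw_t^2\le\frac{\ln N}{2\gamma^2},\qquad \mathbb E\sum_t a_t\gamma_t\,\mathbb 1\{w_t\ge1-\alpha\}\le\frac{\ln N}{(1-\varepsilon)\lambda}.$$

*Proof.* Give $h^*$ a weight by the same rule as the experts. Let $\Phi$ be the logarithm of the ratio of the total expert weight to the weight of $h^*$. Initially $\Phi=\ln N$. At all times $\Phi\ge0$, since some expert agrees with $h^*$ on the realized sequence.

In a tasted round, the expected change of $\Phi$ is
$$\delta_t=\frac{1+\gamma_t}2\ln\Big(1-w_t+\frac{w_t}\rho\Big)+\frac{1-\gamma_t}2\ln(1-w_t+w_t\rho).$$
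This is non-increasing in $\gamma_t$. At $\gamma_t=\gamma$, it equals minus the relative entropy between Bernoulli laws with means $\frac{1+\gamma}2$ and $\frac{1+\gamma}2-\gamma w_t$. Pinsker's inequality gives $\delta_t\le-2\gamma^2w_t^2$.

Now suppose $w_t\ge1-\alpha$. The first logarithm is at most $-\lambda+\alpha(\rho-1)$, and the second is at most $\lambda$. Since $\alpha(\rho-1)=2\varepsilon\gamma^2\le\varepsilon\gamma_t\lambda$, we get $\delta_t\le-(1-\varepsilon)\gamma_t\lambda$.

Both claims follow from $\delta_t\le0$ and $\mathbb E\sum_t a_t(-\delta_t)\le\ln N$. ∎

Let $s_1<s_2<\dots$ be the logged rounds, and let $n_*$ be their final number. Whether a round is logged is decided before its label is drawn.

**Lemma 3.** *AT-Cert passes in some positive round with probability at most $1/T$.*

*Proof.* Such a pass requires $S_t(h^*,h')\ge\tau(n)$ for some $h'$, where $n=|\mathcal L_t|$. Here $n\ge1$, because $\tau(0)>0$.

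Fix $n$ and an expert in $\mathcal E_n$. Run the expert on $x_{s_1},x_{s_2},\dots$, and let $E_i$ be its outputs. By (1), the partial products of
$$\rho^{-h^*(x_{s_i})(1-E_i)\xi_{s_i}},\qquad i\le\min\{n,n_*\},$$
form a supermartingale. It reaches $\rho^{\tau(n)}$ with probability at most $T^{-1}(n+1)^{-d-2}$.

By Lemma 1, every $h'$ agrees on the first $n$ logged samples with one of at most $(n+1)^d$ experts. A union bound gives $T^{-1}\sum_{n\ge1}(n+1)^{-2}\le1/T$. ∎

**Lemma 4.** *There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le1$ such that, for all $t$ and all $h\in H$,*
$$(1-\varepsilon)\sum_{s\in\mathcal L_t:\,h^*(x_s)=0}\gamma_sh(x_s)\le S_t(h,h^*)+\frac{(d+2)\ln(|\mathcal L_t|+1)+\zeta}{2\varepsilon\gamma}.$$

*Proof.* Put $\theta=2\varepsilon\gamma$. By (2), in every negative round,
$$\mathbb E_t\exp\big(\theta((1-\varepsilon)\gamma_t+\xi_t)\big)\le1 .$$
Fix $n\ge1$ and an expert in $\mathcal E_n$, run on the logged samples. Multiply these factors over the negative rounds, among the first $n$ logged rounds, in which the expert outputs 1. The product exceeds $(n+1)^{d+2}e^z$ with probability at most $(n+1)^{-d-2}e^{-z}$.

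Let $\zeta$ be the least nonnegative number for which the claim holds. The union bound of Lemma 3 gives $\Pr(\zeta>z)\le e^{-z}$ for $z\ge0$. Hence $\mathbb E\zeta\le1$. ∎

The next lemma is a weighted form of the pigeonhole argument in [8].

**Lemma 5.** *Let $z_1,\dots,z_m$ be points with $h^*(z_i)=0$, carrying weights $b_i\in(0,1]$. Suppose that for each $i$ some $h_i\in H$ satisfies $h_i(z_i)=1$ and $\sum_{j<i}b_jh_i(z_j)\le B$. Then $\sum_ib_i\le\kappa(B+1)$.*

*Proof.* For $i=1,\dots,m$ in turn, choose a set $I_i\subseteq[0,B+1]$ of measure $b_i$ that avoids every $I_j$ with $j<i$ and $h_i(z_j)=1$. This is possible because those sets have total measure at most $B$.

For each $u$, the points $z_i$ with $u\in I_i$ satisfy Definition 1 with $h_0=h^*$. So $u$ lies in at most $\kappa$ of the sets. Integrating over $u$ proves the claim. ∎

*Proof of Theorem 1.* By Lemma 3, positive rounds contribute at most 1 to the regret. A negative round tasted in Step 1 has $w_t\ge1-\alpha$. By Lemma 2, these rounds contribute at most $\ln N/((1-\varepsilon)\lambda)$.

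It remains to bound $U$, the sum of $\gamma_t$ over logged negative rounds. In each such round, $C_t(x_t)<\tau(n_*)$. Hence some $h_t$ has $h_t(x_t)=1$ and $S_t(h_t,h^*)<\tau(n_*)$. By Lemma 4, Lemma 5 applies with
$$B=\frac1{1-\varepsilon}\Big(\tau(n_*)+\frac{(d+2)\ln(n_*+1)+\zeta}{2\varepsilon\gamma}\Big).$$
Using $\lambda\ge2\varepsilon\gamma$ and $\varepsilon\le1/2$, we obtain
$$\mathbb EU\le\frac{\kappa\ln T}{(1-\varepsilon)\lambda}+\frac{2\kappa}{\varepsilon\gamma}\Big((d+2)\,\mathbb E\ln(n_*+1)+1\Big).\tag{3}$$

We apply (3) twice, with universal constants in the $O(\cdot)$ terms. First, $n_*\le T$ gives $\mathbb EU=O(\kappa^2\ln T/(\varepsilon\gamma))$. The log contains at most $U/\gamma$ negative rounds. Each of its positive rounds has $w_t=v_t>\alpha$, so Lemma 2 gives
$$\mathbb En_*\le\frac{\mathbb EU}\gamma+\frac{\ln N}{2\alpha^2\gamma^2}=O\Big(\frac{\kappa^2\ln T}{\alpha^4}\Big).$$
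By Jensen's inequality, $\mathbb E\ln(n_*+1)=O(\ln(\kappa\ln T/\alpha))$. Substituting this into (3) proves the theorem. ∎

### B. Proof of Theorem 2

Fix a policy, and let $R$ be its largest regret on the instances below. We may assume $R\le(\ln T)^2$. The *view* consists of the learner's observations and random choices.

The relative entropy between the two label distributions is $\gamma\lambda$. By data processing, any two laws $Q,Q'$ and any event $F$ satisfy
$$\mathrm{KL}(Q\,\|\,Q')\ge Q(F)\ln\frac1{Q'(F)}-\ln2.\tag{4}$$
Rounds left over after the last block are ignored, since their regret is nonnegative.

*Proof of part (a).* Take a sequence as in Definition 1 with $k=\kappa$. In block $j$, present its $j$-th point for $b=\lfloor T/\kappa\rfloor$ rounds. Let $A_j$ be the number of tastes in that block.

Let $Q$ and $Q_j$ be the laws of the view up to the end of block $j$, under targets $h_0$ and $h_j$. These targets agree on earlier blocks, so $\mathrm{KL}(Q\|Q_j)=\gamma\lambda\,\mathbb E_QA_j$. For $F=\{A_j\le b/2\}$, Markov's inequality gives
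$$Q(F)\ge1-\frac{2R}{\gamma b},\qquad Q_j(F)\le\frac{2R}{\gamma b}.$$
By (4), $\gamma\lambda\,\mathbb E_QA_j\ge(1-o(1))\ln T$. Summing over $j$ and using $R\ge\gamma\sum_j\mathbb E_QA_j$ proves the claim. ∎

*Proof of part (b).* Let $X=[k]\times\mathbb N$. For $z\in\mathbb N^k$, let $h_z(j,i)=\mathbb 1\{i\ne z_j\}$. The points in Definition 1 are distinct zeros of $h_0$, so $\kappa\le k$. Changing one coordinate of $z$ at a time shows that $\kappa=k$.

Put $b=\lfloor T/k\rfloor$, $M=\lfloor T/\ln T\rfloor$ and $r=\lceil\sqrt{\ln T}\rceil$. Block $j$ lasts $b$ rounds and starts at the point $(j,1)$. The adversary repeats $(j,i)$ until the sum of $\xi_t$ over its tastes reaches $r$, and then moves to $(j,i+1)$.

Draw $z$ uniformly from $[M]^k$. Let $Q$ be the joint law of $z$ and the view when the target is $h_z$. Let $Q_j$ be their joint law when the $j$-th coordinate of the target is replaced by $T+1$. The point $(j,T+1)$ is never shown. Therefore
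$$\mathrm{KL}(Q\|Q_j)=\gamma\lambda\,\mathbb E_QA_j,$$
where $A_j$ now counts the tastes of $(j,z_j)$.

Let $F$ be the event that the learner passes on $(j,z_j)$ at least $b/3$ times. Under $Q_j$, every round of block $j$ is positive. The expected number of its points that are passed at least $b/3$ times is thus at most $3R/(\gamma b)$. The view is independent of $z_j$, so
$$Q_j(F)\le\frac{3R}{\gamma bM}.$$

Under $Q$, the event $F$ can fail in only three ways.

- At least $b/3$ rounds of the block are spent before $(j,z_j)$ is reached. By optional stopping, each earlier point is tasted at most $r/\gamma$ times in expectation. The expected number of passes on these points is at most $R/\gamma$. This case has probability at most $3(Mr+R)/(\gamma b)=o(1)$.
- The point $(j,z_j)$ is tasted at least $b/3$ times. This has probability at most $3R/(\gamma b)=o(1)$.
- The sum for $(j,z_j)$ reaches $r$. By (1) for negative rounds, this has probability at most $\rho^{-r}=o(1)$.

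Thus $Q(F)\to1$, and (4) gives $\gamma\lambda\,\mathbb E_QA_j\ge(2-o(1))\ln T$. Summing over $j$ proves the claim. ∎

### C. Proof of Theorem 3

Part (a) follows from Theorems 1 and 2.

For the lower bound in (b), let $k=\lfloor\sqrt T\rfloor$. Present a sequence of length $k$ from Definition 1, repeating each point $k$ times in a row. If the expected number of tastes under $h_0$ is at least $k/2$, we are done. Otherwise some block $j$ has no taste with probability at least $1/2$. This probability is the same under $h_j$, where the regret is then at least $\gamma k/2$.

For the upper bound, note that a wrong vote, $\hat y_t\ne h^*(x_t)$, implies $w_t\ge1/2$. By Lemma 2, under any tasting rule,
$$\mathbb E\,\#\{\text{tasted rounds with a wrong vote}\}\le\Lambda:=\frac{2\ln N}{\gamma^2}.\tag{5}$$
Taste when $\hat y_t=1$, and otherwise taste with probability $p$. The expected number of wrong votes is then at most $\Lambda/p$, so the regret is at most $pT+\Lambda/p$. If $\Lambda\le T$, take $p=\sqrt{\Lambda/T}$. Otherwise the claimed bound exceeds $T$.

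For (c), present a uniformly random path in a shattered tree of depth $T$, with a target that realizes it. Given the learner's view when it decides, $h^*(x_t)$ is a fair coin. ∎

### D. Proof of Theorem 4

The *incidence graph* of a class joins each hypothesis to its positives.

**Lemma 6.** *There is $q_0$ such that the following holds for all integers $q\ge q_0$ and $1\le D\le q^{1/8}$. Some indexed family $H_{q,D}$ of $qD$ hypotheses, on $q^2$ groups of $q$ points each, has these properties.*

*(i) Each hypothesis has exactly one positive in each group, and each point is a positive of exactly $D$ hypotheses.*

*(ii) Two distinct points are positives of at most six common hypotheses.*

*(iii) Any $u$ vertices of the incidence graph, with $1\le u\le q^{1/5}$, span fewer than $4u$ edges.*

*Proof.* For each group $j$ and each $i\in[D]$, draw an independent uniform permutation $\pi_{j,i}$ of $[q]$. For $v\in[q]$, define $h_{i,v}(j,c)=\mathbb 1\{\pi_{j,i}(c)=v\}$. Property (i) always holds.

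Two points in the same group share no hypothesis. Two points in different groups share a $\mathrm{Binomial}(D,1/q)$ number. So (ii) fails with probability at most $q^6(D/q)^7\le q^{-1/8}$.

Any $m\le q/2$ given pairs are all edges with probability at most $(2/q)^m$. There are at most $2q^3$ vertices, and $\binom{u^2}{4u}\le u^{4u}$. So (iii) fails with probability at most
$$\sum_{1\le u\le q^{1/5}}\big(2q^3u^4(2/q)^4\big)^u\le\sum_{u\ge1}(32q^{-1/5})^u .$$
Both failure probabilities tend to zero as $q\to\infty$. ∎

Set $D(q)=\lfloor\min\{q^{1/8},e^{g(q)}\}\rfloor$. Place the families $H_{q,D(q)}$, $q\ge q_0$, on disjoint domains, and extend each hypothesis by zero. Add the zero hypothesis and a *dummy point* on which all hypotheses vanish. The result is $H_g$.

In a shattered tree of depth five, following the label 1 twice gives two distinct points that are positives of at least eight common hypotheses. This contradicts (ii), so $d\le4$. One group and the hypotheses $h_{1,v}$ give a sequence of length $q$ in Definition 1, so $\kappa=\infty$.

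**Lemma 7.** *Let $D=D(q)$ be sufficiently large in terms of $\gamma$. Put $k=\lfloor\ln D/(8\lambda)\rfloor$ and $\beta=D^{1/8}e^{-\sqrt D}$. If an integer $G$ satisfies $4k\le G\le q^2$ and $qG\le T$, then*
$$R_T(H_g)\ge\frac\gamma8\min\{qk,G\}.$$
*If also $G\beta\le1/4$, this holds for oblivious arrivals.*

*Proof.* List the points of the first $G$ groups as $z_1,\dots,z_{qG}$. For $h\in H_{q,D}$, let $L_h(t)$ be the product of $\rho^{\xi_s}$ over the tasted rounds $s<t$ with $h(x_s)=1$, keeping only the first $k$ such rounds. Call $h$ *frozen* once $k$ such rounds have occurred. Define
$$Z_t=\sum_{h:\,h(z_t)=1}L_h(t).$$
In round $t\le qG$, the adversary shows $z_t$ if $Z_t\le2D$. Otherwise it *withholds* $z_t$ and shows the dummy point. It also shows the dummy point in all later rounds.

This rule does not depend on the target. Let $P_h$ be the law of the view under target $h$, and $P_0$ its law under the zero hypothesis. Until $h$ is frozen, $L_h$ is the likelihood ratio of $P_h$ to $P_0$. Hence, for any event $F$ determined by the view before $y_t$ is drawn,
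$$P_h(F,\ h\text{ not frozen before round }t)\le\mathbb E_0[L_h(t)\mathbb 1_F].\tag{6}$$

*Step 1: $Z_t$ is rarely large.* Fix $t$. Under $P_0$, the process $s\mapsto\sum_{h:h(z_t)=1}L_h(s)$, $s\le t$, is a martingale starting at $D$. It moves in at most $Dk$ rounds, each of which is identified before its label is drawn.

The point $z_t$ has not been shown earlier. By (ii), each move therefore changes at most six terms, each by at most $\rho^k\le D^{1/8}$. Azuma's inequality, applied to the sequence of moves, gives
$$P_0(Z_t>2D)\le\exp\Big(-\frac{D^{3/4}}{72k}\Big)\le e^{-\sqrt D}$$
for large $D$. Since $Z_t\le D^{9/8}$, it follows that $\mathbb E_0[Z_t\mathbb 1\{Z_t>2D\}]\le D\beta$.

*Step 2: few positives are tasted.* If $\mathbb E_0\sum_ta_t\ge qk/8$, the regret under the zero hypothesis proves the lemma. Assume otherwise.

Consider the rounds with $h(z_t)=1$ that begin before $h$ is frozen. Let $A_h$ count those in which $z_t$ is shown and tasted. Let $B_h$ count those in which it is withheld. By (6) and Step 1,
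$$\frac1{qD}\sum_h\mathbb E_hA_h\le\frac1{qD}\sum_t\mathbb E_0[a_tZ_t\mathbb 1\{Z_t\le2D\}]\le\frac k4,$$
$$\frac1{qD}\sum_h\mathbb E_hB_h\le\frac1{qD}\sum_t\mathbb E_0[Z_t\mathbb 1\{Z_t>2D\}]\le G\beta .$$

For large $D$ we have $k\ge1$ and $\beta\le1/16$. Draw the target $h$ uniformly from $H_{q,D}$. With probability at least $1/2$, both $A_h<k$ and $B_h<G/4$ hold. On this event $h$ is never frozen, and at least $G/2$ of its $G$ listed positives are shown and passed. The average regret is thus at least $\gamma G/4$.

*Oblivious arrivals.* Show every $z_t$. Step 1 is unchanged, and the average of $\mathbb E_hA_h$ is at most $k/4+G\beta\le k/2$. So $A_h<k$ with probability at least $1/2$, and the same bound follows. ∎

We turn to the upper bound. From here on, constants may depend on $\gamma$ and $d$. In particular, $\Lambda=O(\ln T)$.

**Lemma 8.** *AT-Watch has the following properties under either opening rule.*

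*(a) The expected regret from quiet rounds covered by an open watch is at most $\Lambda$ plus the expected number of watches opened.*

*(b) Designate up to $j$ watches on subsets of $\operatorname{supp}(h^*)$, each at the time it is opened. Given the history before the first designation, the probability that $j$ watches are designated and all close is at most $\rho^{-j}$.*

*Proof.* The total credit is nonnegative, and each opening adds 1 to it. In expectation, a covered quiet round subtracts $\gamma_t$ if it is negative and adds at most 1 if it is positive. Positive rounds of this kind are tasted and have a wrong vote. So (5) gives (a).

For (b), sum the credits of the $j$ watches, counting each one not yet designated as 1. The sum starts at $j$ and changes only in positive rounds, by $\xi_t$. By (1), it reaches 0 with probability at most $\rho^{-j}$. ∎

**Lemma 9.** *Suppose $d<\infty$ and each point is a positive of at most $D\ge1$ hypotheses. Then the minimax regret is $O(\sqrt{T\ln(2D)})$.*

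*Proof.* If $D>T^{1/3}$, use the upper bound of Theorem 3(b), whose proof needs only $d<\infty$. Otherwise use the buffer rule with $\ell=\lceil2\ln(2D)/\gamma^2\rceil$ and $p=\sqrt{\ell/T}$. We may assume $p\le1$.

Call one filling of a buffer a *trial*. In expectation, at most $DpT$ trials start. By (2) with $\theta=\gamma$, a trial collects $\ell$ entries from negative rounds with positive sum with probability at most $e^{-\gamma^2\ell/2}\le1/(2D)$. By (5), the expected number of trials containing a positive round is at most $D\Lambda$.

The expected number of watches is therefore at most $pT+D\Lambda$. Adding the tastes caused by votes and coins, and using Lemma 8(a), negative rounds cost $O(pT+D\Lambda)$.

A trial of $h^*$ ends with a non-positive sum with probability at most $1/2$. If it opens a watch, that watch closes with probability at most $1/\rho$. So each trial of $h^*$ is followed by another with conditional probability at most $(1+1/\rho)/2<1$. Its buffer thus receives $O(\ell)$ entries in expectation.

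The policy can pass in a positive round only if the round is quiet and $h^*$ has no open watch. Each such round gives $h^*$ an entry with probability $p$. Positive rounds therefore cost $O(\ell/p)$. The total is $O(\sqrt{\ell T}+T^{1/3}\ln T)$. ∎

Call a class *$T$-sparse* if the following holds for every set $Y$ of at most $T$ points. Each hypothesis can be given at most seven *exceptional* points, so that every $x\in Y$ is a non-exceptional positive of at most seven hypotheses.

**Lemma 10.** *If $d<\infty$ and the class is $T$-sparse, then AT-Watch with the counting rule has regret $O(\sqrt T)$.*

*Proof.* Apply sparsity to the set of samples that actually occur. At most $7K$ of the rounds counted by $c_h$ involve exceptional points of $h$. Hence $\sum_h(c_h-7K)^+\le7T$, and at most $8T/K$ watches are opened. By (5) and Lemma 8(a), negative rounds cost $O(\sqrt T)$.

Let $J$ be the largest $j$ such that the first $j$ watches of $h^*$ all open and close. Once $c_{h^*}$ reaches $(8+J)K$, a watch on $\operatorname{supp}(h^*)$ stays open to the end. So at most $(8+J)K$ fresh positive rounds are passed.

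Number the positives of $h^*$ in the order in which they reach $K$ occurrences. When the $i$-th one does so, $c_{h^*}\ge iK$. It can therefore be passed in a non-fresh round only if $i\le8+J$. Define $J_i$ for the singleton watches of this point as $J$ was defined, with $J_i=0$ if there is no $i$-th point. The point is passed in at most $J_iK$ non-fresh rounds.

The expected number of passed positive rounds is thus at most
$$K\,\mathbb E\Big[8+J+\sum_{i\ge1}J_i\,\mathbb 1\{J\ge i-8\}\Big].$$
By Lemma 8(b), $\Pr(J\ge j)$ and $\Pr(J_i\ge j)$ are at most $\rho^{-j}$. By the Cauchy–Schwarz inequality, the $i$-th term of the sum has expectation $O(\rho^{-i/2})$. The whole expression is $O(K)$. ∎

*Proof of Theorem 4.* For the lower bound, if $g$ is bounded, apply Theorem 3(b). Otherwise take
$$q=\lfloor\sqrt{T/g(T)}\rfloor,\qquad G=\lfloor T/q\rfloor .$$
For large $T$ we have $q\le T\le q^4$, so $g(q)=\Theta(g(T))$. Since $g(T)=O(\ln T)$, it follows that $\ln D(q)=\Theta(g(T))$ and $4k\le G\le q^2$. Lemma 7 gives $R_T(H_g)=\Omega(\sqrt{Tg(T)})$. If $g(T)/\ln\ln T\to\infty$, then $G\beta\to0$, and the bound holds for oblivious arrivals.

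For the upper bound, split the domain into two parts. The first consists of the dummy point and the components with $q<(5T)^5$. The second consists of the remaining components. Run a separate policy on the rounds from each part. Each policy faces adaptive arrivals for at most $T$ rounds, with a restricted class of Littlestone dimension at most four.

In the first part, every point is a positive of at most $\exp(g((5T)^5))=\exp(O(g(T)))$ hypotheses. Lemma 9 gives regret $O(\sqrt{Tg(T)})$.

We claim that the second part is $T$-sparse. It suffices to consider a nonempty set $Y$ of at most $T$ points in one component. A hypothesis with at most four positives in $Y$ declares all of them exceptional.

Fewer than $4|Y|$ hypotheses remain. Otherwise $4|Y|$ of them, together with $Y$, would form $5|Y|\le q^{1/5}$ vertices spanning at least $20|Y|$ edges, contrary to (iii). By (iii) again, every nonempty subgraph on $Y$ and the remaining hypotheses has a vertex of degree at most seven.

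Delete such vertices one at a time. When a hypothesis is deleted, it declares its remaining neighbors exceptional. When a point is deleted, it has at most seven remaining neighbors, and it is a non-exceptional positive only of these. This proves the claim.

By Lemma 10, the second part costs $O(\sqrt T)$. Adding the two parts gives $R_T(H_g)=O(\sqrt{Tg(T)})$. ∎
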